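# Estimating the Global Clustering Coefficient via Capture–Recapture Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of clustering coefficients to relative error $\epsilon$ when a connected network can only be crawled through adjacency-list queries. The random walk bounds of Katzir and Hardiman grow at least as $\epsilon^{-2}$, and so do later bounds for counting triangles by crawling. We give an estimator for the global clustering coefficient $c_g>0$ that needs only an upper bound $\tau$ on the relaxation time. On a network with $n$ nodes and average degree $\bar d$, it succeeds with probability $1-\delta$ within
$$O\Big(\tau\Big(\frac{\sqrt n}{\epsilon}+\frac{(n/\bar d)^{1/3}}{c_g^{2/3}\,\epsilon^{4/3}}\Big)\log\frac1\delta\Big)$$
queries. For constant $\delta$ this is worst-case optimal up to a constant factor, except that $n$ queries always suffice. The matching lower bound assumes that $\tau$ exceeds an absolute constant, that $\epsilon$ and the promised lower bound on $c_g$ are small, and that $\bar d$ is bounded or at most a small multiple of $\epsilon\sqrt n$. In the same range, we show that the $\epsilon^{-2}$ rate for the network average clustering coefficient cannot be improved.

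Additional Key Words and Phrases: Clustering coefficient, random walk, capture–recapture, query complexity

## 1. INTRODUCTION

An outside observer of a social network usually has one tool: request the friend list of a user whose identifier is already known. Such requests are rationed, so the cost of a measurement is the number of lists retrieved.

We consider two measures. The global clustering coefficient $c_g$ is the fraction of two-edge paths that close into a triangle. The network average clustering coefficient $c_l$ takes this fraction at each node and averages over the nodes. Let $n$ be the number of nodes, $D$ the sum of degrees, $\bar d=D/n$, and $T$ the number of ordered triangles. Katzir and Hardiman [2015, Lemmas 4.2 and 4.4] showed that a stationary random walk estimates $c_l$ and $c_g$ to relative error $\epsilon$, with failure probability $\delta$, in
$$O\Big(\frac{\bar d}{c_l}\cdot\frac{\log(1/\epsilon)}{\epsilon^2}\,\tau_{mix}\log\frac1\delta\Big)
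\quad\text{and}\quad
O\Big(\frac{D\,d_{\max}}{T}\cdot\frac{\log(1/\epsilon)}{\epsilon^2}\,\tau_{mix}\log\frac1\delta\Big)\tag{1}$$
steps, respectively. Here $\tau_{mix}$ is the mixing time and $d_{\max}$ is the maximum degree. The best worst-case bound for $c_g$ that we can assemble from later work (Section 2) is
$$\tilde O\Big(\tau_{mix}\Big(\frac{\sqrt n}{\epsilon}+\frac{D}{\epsilon^{2}\,T^{2/3}}\Big)\Big).\tag{2}$$

We make three contributions. The first is an estimator for $c_g$ that, given an upper bound $\tau$ on the relaxation time, uses
$$O\Big(\tau\Big(\frac{\sqrt n}{\epsilon}+\frac{D}{\epsilon^{4/3}\,T^{2/3}}\Big)\log\frac1\delta\Big)\tag{3}$$
queries (Theorem 4.4). One may take $\tau=\tau_{mix}+1$. The estimator works on every connected graph containing a triangle, starts at any node, and decides by itself when to stop. With a stationary start and a query budget, it can be combined with the earlier estimator to attain the smaller of (1) and (3).

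For example, suppose that $\bar d$ and $c_g$ are constant, the mixing time is polylogarithmic, and $d_{\max}\approx\sqrt n$. Up to logarithms, (1) reaches the trivial bound $n$ at $\epsilon=n^{-1/4}$, and (2) reaches it at $\epsilon=n^{-1/3}$. At the latter accuracy (3) is $n^{5/6}$, and it reaches $n$ only at $\epsilon=n^{-1/2}$.

The second contribution is a lower bound for all adaptive crawlers (Theorem 6.1). At constant confidence it matches (3), capped at $n$, simultaneously in the size, average degree, clustering, relaxation time and accuracy. It requires $\tau$ above a constant, small $\epsilon$ and clustering promise, and $\bar d$ bounded or at most a small multiple of $\epsilon\sqrt n$.

The third contribution is that, in the same range, the bound for $c_l$ in (1) is optimal once $\log(1/\epsilon)$ is removed and $\tau$ replaces $\tau_{mix}$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the estimator, and Section 5 supplies the size estimate and walk length that it needs. Section 6 proves the lower bounds, and Section 7 concludes.

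## 2. BACKGROUND AND PRIOR WORK

The estimators behind (1) are ratios of averages along one walk. Chen et al. [2016] extended this approach to graphlet concentrations. Bera and Seshadhri [2020] count triangles by crawling with weaker queries, with a bound involving the degeneracy and the largest number of triangles assigned to an edge. Both bounds are proportional to $\epsilon^{-2}$.

More is known when independent uniform edges are available. Beretta and Tětek [2024] estimate $D$ from $O(\sqrt n/\epsilon)$ samples when $n$ is known. Fan and Shin [2026] estimate $D$ and the second degree moment without advice, at a rate at least this good for $\epsilon\ge n^{-1/2}$. Tětek and Thorup [2022] count triangles with $\tilde O(D/(\epsilon^2T^{2/3}))$ random edges and adjacency lists, and prove an $\Omega(D/T^{2/3})$ lower bound. Simulating each random edge by a walk and combining these results gives (2). The $\sqrt n/\epsilon$ rate for the denominator of $c_g$ is thus known for independent samples. Our main new ingredient is the estimator for the numerator.

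Chierichetti and Haddadan [2018] proved that $\Omega(\tau_{mix}\bar d\,\epsilon^{-2}\log(1/\delta))$ queries are needed to average arbitrary bounded node labels. They attach hidden pieces to a host graph, and we follow this plan with pieces that change the clustering. Fan and Shin use $\Theta(\epsilon^{-2})$ hidden stars in their lower bound, and hidden cliques are standard in this area.

Our estimator also borrows several ideas. Degree-weighted collisions were used for size estimation by Katzir et al. [2011], and between whole trajectories by Ben-Hamou et al. [2018]. Separating heavy from light objects, and resampling within a sample, are familiar from Eden et al. [2017]. Lemma 4.1 is a linearized form of Lincoln–Petersen capture–recapture. Its error is a product of two errors, as in doubly robust estimation and degenerate U-statistics.

## 3. PRELIMINARIES AND NOTATIONS

Let $G=(V,E)$ be a simple connected graph with at least one triangle. Node $v$ has neighbor set $A_v$ and degree $d_v$. A *query* at a known node $v$ returns $A_v$. Answers are stored, so no crawler needs more than $n$ queries. Identifiers have a known length of $O(\log n)$ bits, which we use only to set the length of a burn-in.

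Each edge gives two *arcs*, so there are $D$ arcs. For an arc $e=(u,v)$ let $t(e)=|A_u\cap A_v|$. Then $T=\sum_e t(e)$. Put $W=\sum_v d_v(d_v-1)$.

*Definition 3.1.* The global clustering coefficient is $c_g=T/W$. The local coefficient of $v$ is $\sum_{u\in A_v}t(u,v)/(d_v(d_v-1))$, or $0$ if $d_v=1$. Its average over all nodes is $c_l$.

A graph with adjacency matrix $A$ and $M$ arcs has $\operatorname{tr}A^3\le(\operatorname{tr}A^2)^{3/2}=M^{3/2}$ ordered triangles. Also $\bar d\ge2$, so Cauchy–Schwarz gives $W\ge D(\bar d-1)\ge D\bar d/2\ge D$. Hence
$$1\le\sigma\triangleq\frac{D}{T^{2/3}}\le\frac{(4n/\bar d)^{1/3}}{c_g^{2/3}}.\tag{4}$$

The simple random walk has transition matrix $P$ and stationary distribution $\pi(v)=d_v/D$. Let $\lambda_*$ be the largest absolute value of an eigenvalue of $P$ other than $1$. The relaxation time is $\tau_{rel}=1/(1-\lambda_*)$. The mixing time $\tau_{mix}$ is the time to reach total variation distance $1/8$ from the worst start. It is standard that $\tau_{rel}\le\tau_{mix}+1$, and that $\lceil\tau_{rel}\ln(D/\alpha)\rceil$ steps from any node reach distance $\alpha$ [Levin et al. 2008, Section 12.2]. The crawler is given a number $\tau\ge\tau_{rel}$.

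*Definition 3.2.* An *$s$-sample* $\mu$ is the empirical distribution of the first $r=\lceil3\tau s\rceil$ arcs traversed by a stationary walk. We write $\mu(f)=\sum_e\mu(e)f(e)$ and $\theta=D/s$.

LEMMA 3.3. *For every function $f$ on arcs, $D\mu(f)$ has mean $\sum_e f(e)$ and variance at most $\theta\sum_e f(e)^2$.*

PROOF. Each arc $e_i$ of the walk is uniform, which gives the mean. Let $f_0$ be $f$ minus its average. Let $f_{in}(v)$ and $f_{out}(v)$ be the averages of $f_0$ over the arcs entering and leaving $v$. Both have $\pi$-mean zero and, by Jensen's inequality, squared $L^2(\pi)$ norm at most $\sum_e f(e)^2/D$. For $j\ge1$,
$$|\mathrm{Cov}(f(e_i),f(e_{i+j}))|=|\langle f_{in},P^{j-1}f_{out}\rangle_\pi|\le\lambda_*^{j-1}\sum_e f(e)^2/D.$$
Summing gives $\mathrm{Var}\,\mu(f)\le\frac{1+2\tau}{rD}\sum_e f(e)^2\le\frac1{sD}\sum_e f(e)^2$. □

## 4. CLUSTERING COEFFICIENT ESTIMATION

Suppose that $X$ and $Y$ are independent unbiased estimates of $m$. Then
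$$X+Y-\frac{XY}{m}=m-\frac{(X-m)(Y-m)}{m},\tag{5}$$
so the left side has only a second-order error. To evaluate it we need to know $m$, but only when both $X$ and $Y$ are nonzero. We arrange that in this case the two walks have already revealed $m$.

LEMMA 4.1. *Let $U_j,U'_j$ be sets of arcs with $|U_j|=|U'_j|=m_j\ge1$, such that the products $U_j\times U'_j$ are pairwise disjoint. Let $\mu,\mu'$ be independent $s$-samples, and for real weights $w_j$ put*
$$Z=\sum_j w_j\Big(\mu(U_j)+\mu'(U'_j)-\frac{D\,\mu(U_j)\mu'(U'_j)}{m_j}\Big).$$
*Then $\mathrm E\big(DZ-\sum_jw_jm_j\big)^2\le\theta^2\sum_jw_j^2$.*

PROOF. Define vectors indexed by arcs, $\eta=D\mu-\mathbf 1$ and $\eta'=D\mu'-\mathbf 1$. By (5), the error equals $-\eta^\top B\eta'$, where the matrix $B$ is $w_j/m_j$ on $U_j\times U'_j$ and zero elsewhere. Lemma 3.3 says that $\mathrm E\langle f,\eta\rangle^2\le\theta\|f\|_2^2$ for each fixed $f$. Apply it first conditionally on $\eta'$, and then to each row of $B$:
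$$\mathrm E(\eta^\top B\eta')^2\le\theta\,\mathrm E\|B\eta'\|_2^2\le\theta^2\|B\|_F^2=\theta^2\sum_jw_j^2.\qquad\square$$

The sets $U_j$ themselves may overlap. This is what makes the lemma applicable to triangles.

### 4.1. Global Clustering Coefficient

Fix a sample size $s$, a number of probes $q$, and an approximation $\hat D$ of $D$. Take independent $s$-samples $\mu,\mu'$ and query every visited node.

For the denominator, let $U_v$ be the set of arcs entering $v$, and put
$$\Psi=\sum_v(d_v-1)\Big(\mu(U_v)+\mu'(U_v)-\frac{\hat D\,\mu(U_v)\mu'(U_v)}{d_v}\Big).$$
Only visited nodes contribute.

For the numerator, let $k=\sqrt{\hat D/s}$. Call an arc $e$ *heavy* if $t(e)>k$, and *light* otherwise. For a heavy arc $e=(u,v)$, define
$$U_e=\{(x,u):x\in A_u\cap A_v\},\qquad U'_e=\{(x,v):x\in A_u\cap A_v\}.$$
Both sets have size $t(e)$. A pair $((x,u),(x',v))$ determines $e$, so the products $U_e\times U'_e$ are disjoint. The sum
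$$\Phi_2=\sum_{e\text{ heavy}}\frac{\mu(U_e)\mu'(U'_e)}{t(e)}$$
costs no extra queries. Indeed, the term of $(u,v)$ vanishes unless the first walk visited $u$ and the second visited $v$, and then both lists are known. Neither walk has to traverse $(u,v)$.

The linear term $\sum_{e\text{ heavy}}\mu(U_e)$ is not directly observable, so we estimate it by *probes*. A probe does the following:

1. Draw an arc $(x,u)$ with probability $\mu(x,u)t(x,u)/\mu(t)$.
2. Draw $v$ uniformly from $A_x\cap A_u$ and query it.
3. Report whether $(u,v)$ is heavy.

Let $\hat p$ be the fraction of $q$ independent probes that report a heavy arc, with $\hat p=0$ if $\mu(t)=0$. Then
$$\mathrm E[\mu(t)\hat p\mid\mu]=\sum_{e\text{ heavy}}\mu(U_e).\tag{6}$$
Define $\hat p'$ from $\mu'$ in the same way. Since $t(u,v)=t(v,u)$, identity (6) also holds with $\mu',\hat p',U'_e$.

*Definition 4.2.* The estimator is $\hat c_g\triangleq\Phi/\Psi$, where
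$$\Phi=\mu(t\,\mathbf 1_{\text{light}})+\mu(t)\hat p+\mu'(t)\hat p'-\hat D\,\Phi_2.$$
Here and below, an estimator whose denominator vanishes is set to $1$.

LEMMA 4.3. *Let $0<\gamma\le1/2$, $|\hat D/D-1|\le\gamma$ and $q\ge\gamma^{-2}$.*

*(a) If $s\ge D/(\gamma\sqrt W)$, then $\mathrm E|D\Psi-W|\le2\gamma W$.*

*(b) If $s\ge\sigma\gamma^{-4/3}$, then $\mathrm E|D\Phi-T|\le5\gamma T$.*

PROOF. (a) With $D$ in place of $\hat D$, Lemma 4.1 bounds the mean squared error by $\theta^2\sum_v(d_v-1)^2\le\theta^2W\le\gamma^2W^2$. The coefficient of $-\hat D$ in $\Psi$ is nonnegative and has mean $W/D^2$. Using $\hat D$ therefore adds at most $\gamma W$ to the mean absolute error.

(b) We have $\sqrt\theta/2\le k\le2\sqrt\theta$ and $\theta^{3/2}=(\sigma/s)^{3/2}T\le\gamma^2T$. There are four sources of error.

- *Light arcs.* By Lemma 3.3, $D\mu(t\mathbf 1_{\text{light}})$ estimates $\sum_{e\text{ light}}t(e)$ with mean squared error at most $\theta kT\le2\gamma^2T^2$.
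- *Heavy arcs.* There are at most $T/k$ of them. With exact linear terms and exact $D$, Lemma 4.1 with unit weights estimates $\sum_{e\text{ heavy}}t(e)$ with mean squared error at most $\theta^2T/k\le2\gamma^2T^2$.
- *Probes.* Given $\mu$, the variable $\mu(t)\hat p$ has the mean in (6) and standard deviation at most $\mu(t)/(2\sqrt q)$. Since $\mathrm E\mu(t)=T/D$, the two sets of probes add at most $T/\sqrt q\le\gamma T$ to the mean absolute error of $D\Phi$.
- *The size estimate.* Since $\Phi_2\ge0$ and $\mathrm E\Phi_2\le T/D^2$, using $\hat D$ adds at most $\gamma T$.

The total is at most $(2\sqrt2+2)\gamma T\le5\gamma T$. □

THEOREM 4.4. *Let $G$ be connected with $c_g>0$, and let $0<\epsilon\le1$ and $0<\delta\le1/3$. There is a crawler that is given any start node and only the parameters $\epsilon$, $\delta$ and $\tau\ge\tau_{rel}$, and that has the following guarantee. With probability at least $1-\delta$, it stops within*
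$$O\Big(\tau\Big(\frac{\sqrt n}{\epsilon}+\frac{D}{\epsilon^{4/3}T^{2/3}}\Big)\log\frac1\delta\Big)$$
*queries and returns a value in $[(1-\epsilon)c_g,(1+\epsilon)c_g]$.*

PROOF. Put $\gamma=\epsilon/1000$ and $q=\lceil\gamma^{-2}\rceil$. Assume first that independent stationary walks are available. Lemma 5.1 below uses six of them to find $\hat D$ and $s=O(\sqrt n/\epsilon+\sigma\epsilon^{-4/3})$ satisfying all hypotheses of Lemma 4.3. It fails with probability at most $0.035$.

Compute $\hat c_g$ from two further walks. By Lemma 4.3 and Markov's inequality, both $D\Phi/T$ and $D\Psi/W$ lie within $\epsilon/3$ of $1$, except with probability $0.021$. Their ratio then lies within $\epsilon$ of $1$. These walks cost $O(\tau s)$ queries. The probes cost at most $\min\{n,2q\}\le\sqrt{2qn}=O(\sqrt n/\epsilon)$.

To remove the stationarity assumption, start each of the eight walks with an independent burn-in of $O(\tau\log n)$ steps, reaching distance $0.001$ from $\pi$. With probability at least $0.9$, the resulting procedure is correct and costs $O(\tau(\sqrt n/\epsilon+\sigma\epsilon^{-4/3}))$.

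Finally, run $O(\log(1/\delta))$ independent copies in rotation, one query at a time, charging a query for every walk step. Stop when three quarters of them have finished, and return the median of their answers. By Hoeffding's inequality, with probability $1-\delta$ at least four fifths of all copies are correct and finish within the cost bound. The procedure then stops in time, and a majority of the collected answers are correct. □

Substituting (4) gives the bound in the abstract.

*Remark 4.5.* When $d_{\max}$ is small, (1) can be smaller than (3). Given a stationary start and a budget $r$, run the new crawler for $r$ queries. If it has not stopped, return the Katzir–Hardiman estimate from $r$ steps. This is correct with probability $1-2\delta$ whenever $r$ is at least the smaller of the two bounds.

*Remark 4.6.* The empirical distribution of $s$ independent uniform arcs also satisfies Lemma 3.3. Suppose that random edges are available and $D$ is known. Then Lemma 4.3(b) and Step 4 of Lemma 5.1 count triangles to relative error $\epsilon$, with probability $2/3$, using $O(D/(\epsilon^{4/3}T^{2/3})+\epsilon^{-2})$ queries. This improves the random-edge bound of Tětek and Thorup in their own model.

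### 4.2. Network Average Clustering Coefficient

For $c_l$ we record a routine variance analysis of the conditional Monte Carlo estimator of Katzir and Hardiman. Section 6 shows that it is optimal.

LEMMA 4.7. *Let $f(u,v)=t(u,v)/(d_v(d_v-1))$, with $f(u,v)=0$ if $d_v=1$, and let $g(u,v)=1/d_v$. If $\epsilon\le 1$ and $s\ge54\bar d/(c_l\epsilon^2)$, then $\mu(f)/\mu(g)$ estimates $c_l$ to relative error $\epsilon$ with probability at least $2/3$.*

PROOF. Both functions take values in $[0,1]$, and their sums are $nc_l$ and $n$. By Lemma 3.3, each average has relative variance at most $\theta/(nc_l)\le\epsilon^2/54$. By Chebyshev's inequality, each has relative error above $\epsilon/3$ with probability at most $1/6$. □

## 5. NETWORK SIZE AND WALK LENGTH ESTIMATION

The estimator of Section 4.1 needs the size of the network, measured in arcs, and a suitable sample size. Both can be found by crawling.

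LEMMA 5.1. *Let $0<\gamma\le1/2$. There is a procedure using six independent stationary walks that, with probability at least $0.965$, stops after $O(\tau(\sqrt n/\gamma+\sigma))$ steps and returns $\hat D$ and $s$ with*
$$|\hat D/D-1|\le\gamma,\qquad\frac{D}{\gamma\sqrt W}+\frac{\sigma}{\gamma^{4/3}}\le s=O\Big(\frac{\sqrt n}{\gamma}+\frac{\sigma}{\gamma^{4/3}}\Big).$$

PROOF. Let $\alpha=1/200$. We exclude seven events, each of probability at most $\alpha$. Every step uses fresh walks and is analyzed conditionally on the success of the earlier steps.

*Step 1: a degree threshold.* Let $d_*$ be the degree of one stationary node. Put $S=\{v:d_v\ge d_*\}$ and $\nu=D/d_*\ge1$. The event $\pi(S)<\alpha$ has probability at most $\alpha$, since it places the node in an upper tail of mass below $\alpha$. So does the event $d_*<\alpha\bar d$, since nodes of such degree have total degree at most $\alpha D$. Outside these events, $2W\ge\sum_vd_v^2\ge\alpha Dd_*$, and hence
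$$|S|\le\nu\le n/\alpha,\qquad D^2/W\le2\nu/\alpha.\tag{7}$$

For two independent $s$-samples, put $U_S=\bigcup_{v\in S}U_v$ and
$$I_s=\sum_{v\in S}\frac{\mu(U_v)\mu'(U_v)}{d_v},\qquad X=\frac{\mu(U_S)}{\pi(S)},\qquad X'=\frac{\mu'(U_S)}{\pi(S)},\qquad Y=\frac{DI_s}{\pi(S)}.$$
The last three variables have mean $1$. Lemma 3.3 bounds the variances of $X$ and $X'$ by $1/(\alpha s)$. Lemma 4.1 with unit weights shows that $\zeta=X+X'-Y-1$ satisfies $\mathrm E\zeta^2\le\nu/(\alpha s)^2$. Since $XX'-Y=(X-1)(X'-1)+\zeta$, we obtain
$$\mathrm E|Y-1|=O(s^{-1/2}+\sqrt\nu/s),\qquad\mathrm E|XX'-Y|=O(\sqrt\nu/s).\tag{8}$$

*Step 2: the collision scale.* Extend two walks through $s=1,2,4,\dots$, and let $s_0$ be the first value with $s^2d_*I_s\ge1$. The statistic equals $s^2\pi(S)Y/\nu$, so its mean is at most $s^2/\nu$. By Markov's inequality and a geometric sum, $s_0\le\sqrt{\alpha\nu}/2$ has probability at most $\alpha$. At the first power of two above a sufficiently large constant times $\sqrt\nu$, (8) gives $Y\ge1/2$ with probability $1-\alpha$, and then the test passes. Thus $s_0=\Theta(\sqrt\nu)$.

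*Step 3: the size.* Take two samples with $s=Cs_0/\gamma$, and put
$$\hat D=\mu(U_S)\mu'(U_S)/I_s=D\,XX'/Y.$$
For a sufficiently large constant $C$, (8) gives $Y\ge1/2$ and $|XX'-Y|\le\gamma/2$ with probability $1-\alpha$. Then $|\hat D/D-1|\le\gamma$.

*Step 4: the triangle scale.* Extend one walk through $s=1,2,4,\dots$, and let $s_1$ be the first value with $s^{3/2}\mu(t)\ge\sqrt{\hat D}$. Note that
$$\frac{s^{3/2}\mu(t)}{\sqrt D}=\Big(\frac s\sigma\Big)^{3/2}\frac{D\mu(t)}{T}.$$
The last factor has mean $1$. Markov's inequality and a geometric sum give $s_1=\Omega(\sigma)$ with probability $1-\alpha$.

For the other direction, put $k_0=(4T)^{1/3}$ and $f=t\,\mathbf 1_{\{t\le k_0\}}$. At most $T/k_0$ arcs have $t>k_0$, and they span at most $(T/k_0)^{3/2}=T/2$ ordered triangles. Among the remaining ordered triangles, at least a third have $t\le k_0$ on their first arc. Hence $\sum_ef(e)\ge T/6$, while
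$$\mathrm{Var}[D\mu(f)]\le\theta k_0T=4^{1/3}T^2\sigma/s.$$
At the first power of two above a sufficiently large constant times $\sigma$, Chebyshev's inequality gives $D\mu(t)\ge D\mu(f)\ge T/12$ with probability $1-\alpha$, and then the test passes. Thus $s_1=\Theta(\sigma)$.

Return $\hat D$ and $s=C'(s_0/\gamma+s_1\gamma^{-4/3})$ for a sufficiently large constant $C'$. The claims follow from (7). □

## 6. LOWER BOUNDS

Consider the connected graphs with at most $n$ nodes, $d\le\bar d\le8d$ and $\tau_{rel}\le\tau$. Let $Q_g$ be the least number of queries with which some crawler estimates $c_g$ to relative error $\epsilon$, with probability $2/3$, on every such graph with $c_g\ge c$. Define $Q_l$ in the same way for $c_l$. The crawler may be adaptive, knows all these parameters, and starts at a stationary node.

THEOREM 6.1. *There is an absolute constant $\kappa>0$ such that the following holds for all sufficiently large $n$. If $\tau\ge1/\kappa$, $0<c,\epsilon\le\kappa$, and $2\le d\le\max\{2,\kappa\epsilon\sqrt n\}$, then*
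$$Q_g=\Theta\Big(\min\Big\{n,\ \frac{\tau\sqrt n}{\epsilon}+\frac{\tau\,(n/d)^{1/3}}{c^{2/3}\epsilon^{4/3}}\Big\}\Big),\qquad Q_l=\Theta\Big(\min\Big\{n,\ \frac{\tau d}{c\,\epsilon^2}\Big\}\Big).$$
*If also $\tau\ge\kappa^{-1}\log n$ and $\epsilon\ge n^{-0.49}$, the formula for $Q_g$ remains true when the promise $\tau_{rel}\le\tau$ is replaced by $\tau_{mix}\le\tau$.*

The upper bounds follow from Theorem 4.4, inequality (4) and Lemma 4.7. For the lower bounds we may assume $d\le\kappa\epsilon\sqrt n$. Otherwise $d=2$, and we increase $\epsilon$ to $2/(\kappa\sqrt n)$, where both expressions are already $\Omega(n)$.

### 6.1. The Construction

**Hosts.** For every large even $N_0$ there is a triangle-free cubic graph on $N_0$ nodes whose nontrivial adjacency eigenvalues have absolute value at most $2.9$. Indeed, a random cubic graph has this eigenvalue property with probability $1-o(1)$ [Friedman 2008], and is triangle-free with probability tending to $e^{-4/3}$ [Bollobás 1980].

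Put $a=\lceil d\rceil$ and choose $N_0$ so that $N=aN_0\in[n/4,n/2]$. Replace each node by a block of $a$ nodes and each edge by a complete bipartite graph. This gives two regular hosts:

- In $H^-$ the blocks are independent sets. It is triangle-free and has degree $\rho=3a$.
- In $H^+$ the blocks are cliques. It has degree $\rho=4a-1$. Each edge lies in at least $a$ triangles, so $c_g(H^+)\ge1/4$.

In both cases $3d\le\rho\le6d$. An eigenvalue $\lambda$ of the cubic graph becomes $a\lambda$ in $H^-$ and $a(\lambda+1)-1$ in $H^+$. The remaining eigenvalues are $0$ and $-1$, respectively. Both hosts therefore have $\lambda_*\le0.98$.

**Gadgets.** A *core* is a star, a clique, or a windmill (triangles sharing one center). Its *ports* are all its nodes if it is a clique, and its center otherwise. Let $\omega$ be its number of arcs. Put $h=\kappa_1\tau\ge1$, where $\kappa_1$ is a small absolute constant chosen before $\kappa$.

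Choose $L=\lfloor N/b\rfloor$ disjoint *groups* of $b=\lceil\omega/(h\rho)\rceil$ host nodes. To attach a gadget to a group, add a new core and $y=\lceil\omega/h\rceil\le\omega$ new *connectors*. Each connector has two neighbors, a port and a node of the group. Spread the connectors as evenly as possible over the ports and over the group, using the same pattern for all groups. Each host node receives at most $\rho$ connectors, and connectors lie in no triangle.

Put $\beta=30\epsilon$ and $K_0=10^4/\beta^2$. We attach at most $2K$ gadgets, to distinct groups, where
$$K\ge K_0,\qquad K\omega\le N/1000.\tag{9}$$
They add at most $N/250$ nodes and $N/100$ arcs. The graph therefore has at most $n$ nodes and $d\le\bar d\le8d$. Lemma A.1 gives $\tau_{rel}=O(h)$, which is at most $\tau$ for small $\kappa_1$.

LEMMA 6.2. *Assume (9). Suppose that with $J$ gadgets the coefficient to be estimated equals $\phi(J)$, where $\phi$ is smooth and satisfies $\phi(x)\ge c$ and $|x\phi'(x)/\phi(x)|\ge1/3$ on $[K/2,2K]$. Then the number of queries needed is*
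$$\Omega\Big(\frac1{K\epsilon^2}\min\Big\{n,\frac{\tau dn}{\omega}\Big\}\Big).$$

PROOF. Let $p=K/L\le1/500$. Give each group an independent bit, and attach a gadget when the bit is $1$. The bits have mean $p$ under one hypothesis and $(1+\beta)p$ under the other. The identifiers of all potential nodes are fixed in advance.

By Chebyshev's inequality, $J$ lies within $\beta K/4$ of its mean except with probability $0.003$. The two resulting ranges lie in $[K/2,2K]$ and are separated by a factor of at least $1+\beta/3$. The values of $\phi$ on them are thus separated by a factor of at least $(1+10\epsilon)^{1/3}$, which exceeds $(1+\epsilon)/(1-\epsilon)$ for small $\epsilon$.

When $J\le2K$, the stationary distribution is within distance $0.01$ of the uniform distribution on the host. A successful crawler started from a uniform host node therefore identifies each hypothesis with probability at least $0.64$. This start is independent of the bits.

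The answer to any query is determined by at most one bit. The Kullback–Leibler divergence of the second law of a bit from the first is at most $(\beta p)^2/(p(1-p))\le2p\beta^2$. By the chain rule and Pinsker's inequality, the two transcript distributions after $Q$ queries have total variation distance at most $\sqrt{Qp\beta^2}$. Hence $Q=\Omega(L/(K\beta^2))$. Finally, $L=\Omega(\min\{N,h\rho N/\omega\})$. □

### 6.2. Global Clustering Coefficient

Take $K=K_0$. Let $T_0,W_0$ be the values of $T,W$ in the host, and let $T_1,W_1$ be the increments due to one gadget. Outside the core, each connector increases $W$ by at most $4\rho$.

*Stars.* Use $H^+$ and stars with $\Delta=\lceil\rho\sqrt{N/K}\rceil=\Theta(d\epsilon\sqrt n)$ leaves. Then $\omega=2\Delta$ and $K\omega=O(d\sqrt n/\epsilon)=O(\kappa n)$. For small $\kappa$, (9) holds and $\Delta\ge\rho$.

The center has degree between $\Delta+1$ and $3\Delta$, so $\Delta^2\le W_1\le17\Delta^2$. Consequently $W_0\le KW_1=O(W_0)$. On $[K/2,2K]$, the function $\phi(x)=T_0/(W_0+xW_1)$ is bounded below by an absolute constant, hence by $c$. It also satisfies
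$$|x\phi'/\phi|=\frac{xW_1}{W_0+xW_1}\ge\frac13.$$
Lemma 6.2 gives
$$Q_g=\Omega(\min\{n,\tau dn/\Delta\})=\Omega(\min\{n,\tau\sqrt n/\epsilon\}).\tag{10}$$

*Cliques.* Use $H^-$ and cliques on $z=\max\{3,\lceil(18c\rho^2N/K)^{1/3}\rceil\}$ nodes. We claim that
$$Q_g=\Omega(\min\{n,\tau dn/z^2\}).\tag{11}$$
If $z^2>\Delta$, this follows from (10). Otherwise $Kz^2\le K\Delta\le N/2000$, so (9) holds.

Here $T_1=z(z-1)(z-2)\ge2z^3/9$. Core degrees are below $2z$, so $W_1\le4z^3+4\rho z^2$. Since $Kz^3\le\max\{27K,144c\rho^2N\}$, for small $\kappa$ we have $2KW_1\le W_0=N\rho(\rho-1)$. On $[K/2,2K]$, the function $\phi(x)=xT_1/(W_0+xW_1)$ therefore satisfies
$$\phi(x)\ge\frac{Kz^3}{18N\rho^2}\ge c,\qquad\frac{x\phi'}{\phi}=\frac{W_0}{W_0+xW_1}\ge\frac12.$$
Lemma 6.2 proves (11).

If $z=3$, then (11) is $\Omega(n)$. Otherwise $z^3=O(c\epsilon^2d^2n)$, so $dn/z^2=\Omega((n/d)^{1/3}(c\epsilon^2)^{-2/3})$. Together with (10), this proves the lower bound on $Q_g$. Appendix B proves the mixing-time version.

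### 6.3. Network Average Clustering Coefficient

Use $H^-$, take $K=\max\{K_0,cN/(h\rho)\}$, and let the core be a windmill of $w=\lceil2cN/K\rceil$ triangles. Then $\omega=6w\le18h\rho$ and $K\omega\le12cN+6K$. Since $K_0=O(\kappa^2n)$, condition (9) holds for small $\kappa$.

Host nodes have local coefficient $0$. A gadget adds some number $n_1\le2\omega$ of nodes, and their local coefficients sum to some $\Lambda\ge2w$. Thus $\phi(x)=x\Lambda/(N+xn_1)$. On $[K/2,2K]$ we have $xn_1\le N$, so $\phi\ge Kw/(2N)\ge c$ and $x\phi'/\phi\ge1/2$. Lemma 6.2 gives
$$Q_l=\Omega\Big(\frac{n}{K\epsilon^2}\Big)=\Omega\Big(\min\Big\{n,\frac{\tau d}{c\epsilon^2}\Big\}\Big).$$
This completes the proof of Theorem 6.1. □

## 7. CONCLUSIONS

Two walks that visit opposite ends of an edge reveal how many triangles contain it. Using this information cancels the first-order sampling error on heavy edges, and lowers the accuracy dependence of the triangle term from $\epsilon^{-2}$ to $\epsilon^{-4/3}$. In the range of Theorem 6.1 and at constant confidence, the worst-case cost of both clustering coefficients is now known up to constants. We have not determined the optimal dependence on $\delta$, or the complexity at average degrees beyond that range.

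## APPENDIX

## A. RELAXATION TIME OF THE CONSTRUCTION

LEMMA A.1. *Every graph constructed in Section 6.1 has $\tau_{rel}=O(h)$.*

PROOF. For $\chi\in\{1,-1\}$ put $\mathcal E_\chi(f)=\sum_{\{u,v\}\in E}(f(u)-\chi f(v))^2$. An eigenfunction of $P$ with eigenvalue $\lambda$ satisfies $\mathcal E_\chi(f)=(1-\chi\lambda)\sum_vd_vf(v)^2$. It suffices to prove
$$\sum_vd_vf(v)^2=O(h)\,\mathcal E_\chi(f)\tag{12}$$
for all $f$ when $\chi=-1$, and for all $f$ with zero sum on the host when $\chi=1$. The latter restriction is harmless: adding a constant to a function of $\pi$-mean zero preserves $\mathcal E_1$ and cannot decrease the left side.

For such $f$, the spectral bound on the host gives
$$R\triangleq\rho\sum_{v\in\text{host}}f(v)^2\le50\,\mathcal E_\chi(f).$$
Put $g=|f|$, so that $\mathcal E_1(g)\le\mathcal E_\chi(f)$.

Consider a core $F$ with $\Pi$ ports and internal degrees $d^F_v$. A port $o$ is adjacent to every other node $v$ of $F$, and each such node has $d^F_v\le2\Pi$. With $\mathcal E_o=\sum_{v\in F}(g(v)-g(o))^2$, it follows that
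$$\sum_{v\in F}d_v^Fg(v)^2\le2\omega\,g(o)^2+4\Pi\,\mathcal E_o.$$
Average this inequality over the $y$ connectors $x$, taking $o$ to be the port $o_x$ of $x$. Each port gets weight at most $1/\Pi+1/y\le2h/\Pi$, because $\Pi\le\omega\le hy$. Hence
$$\sum_{v\in F}d_v^Fg(v)^2\le2h\sum_xg(o_x)^2+8h\sum_o\mathcal E_o.$$
The last sum counts each core edge at most twice. If connector $x$ has host neighbor $u$, then both $g(o_x)^2$ and $g(x)^2$ are at most
$$3\big[g(u)^2+(g(u)-g(x))^2+(g(x)-g(o_x))^2\big].$$
Each host node has at most $\rho$ connectors. Connectors at most double host degrees and at most quadruple core degrees. Summing over the gadgets therefore gives $\sum_vd_vf(v)^2=O(h)(R+\mathcal E_1(g))$, which proves (12). □

## B. MIXING TIME OF THE CONSTRUCTION

Choose the groups by a uniformly random permutation of the host, and reveal them to the crawler.

LEMMA B.1. *Let $\epsilon\ge n^{-0.49}$. In the star and clique constructions to which Section 6.2 applies Lemma 6.2, fix any bits with $J\le2K$. With probability $1-O(1/n)$ over the groups, $\tau_{mix}=O(h+\log n)$.*

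PROOF. Let $M$ be the union of the groups carrying gadgets. It is a uniformly random host subset of its size. Since $\omega\le2\Delta$, we have $b=O(\epsilon\sqrt n)$ and $|M|=O(\sqrt n/\epsilon)=O(n^{0.99})$.

*Short host walks rarely meet $M$.* Let $P_H$ be the transition matrix of the host alone, and choose $\ell=O(\log N)$ with $0.98^\ell\le1/N$. Put $\Gamma(x,v)=\sum_{i<\ell}P_H^i(x,v)$ and $\Gamma(x,M)=\sum_{v\in M}\Gamma(x,v)$. The bound $P_H^i(x,v)\le1/N+0.98^i$ gives $\Gamma(x,v)\le51$. Also $\sum_v\Gamma(x,v)=\ell$.

The expectation of a convex function of a sum sampled without replacement is at most its expectation with replacement [Hoeffding 1963, Theorem 4]. Take $\xi=N^{1/200}$ and use $\xi^u\le1+u\xi$ for $u\in[0,1]$. For large $N$,
$$\mathrm E\,\xi^{\Gamma(x,M)/51}\le(1+\xi\ell/N)^{|M|}\le e.$$
By Markov's inequality and a union bound, with probability at least $1-e/N$ every host node $x$ has $\Gamma(x,M)\le C_0\triangleq51\cdot400$. Assume this from now on.

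*Trials.* In $G$, a step along a given host edge has probability $1/\rho$ from outside $M$ and at least $1/(2\rho)$ from $M$. By Jensen's inequality, the walk from any host node makes $\ell$ consecutive host steps with probability at least $2^{-C_0}$. Call this a successful trial. A trial fails when the walk leaves the host, and the next trial starts when it returns.

From any gadget node, the walk reaches the host within three steps with probability $\Omega(1/h)$. This probability is at least $1/2$ from a connector, at least $y/(6\Delta)$ from a star node, and at least $y/(8z^2)$ from a clique node. The end time $\vartheta$ of the first successful trial therefore has mean $O(h+\ell)$ from any start.

*Mixing after a success.* Condition on $\vartheta$ and on the node where the successful trial began. The position at time $\vartheta$ is supported on the host, with point masses at most $2^{C_0}\cdot2/N$. Its density with respect to $\pi$ is thus $O(1)$. Since $\vartheta$ is a stopping time, Lemma A.1 and $L^2$ contraction show that the conditional law is within $1/16$ of $\pi$ at all times beyond $\vartheta+O(h)$. Finally, $\Pr[\vartheta>16\,\mathrm E\vartheta]\le1/16$. □

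If $\tau\ge\kappa^{-1}\log n$ and $\kappa_1,\kappa$ are small enough, the lemma gives $\tau_{mix}\le\tau$. The proof of Lemma 6.2 is unchanged apart from an additional failure probability of $O(1/n)$. This proves the last assertion of Theorem 6.1.
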